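# Exact ℓᵖ surrogates for the sparsest deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakhleh and Nowak showed that, for small $p$, minimizing an $\ell^p$ quasi-norm yields the sparsest ReLU network with one hidden layer that fits a data set. We settle the corresponding question for every depth and output dimension, with no bound on the widths or the weights. The $\ell^p$ path quasi-norm yields the fewest paths once $p$ is below an explicit inverse polynomial. For the number of parameters, the $\ell^p$ quasi-norm alone fails. Adding weight decay of strength $\lambda(p)$ makes it exact on every data set, for all small $p$, if and only if $\lambda(p)\to0$ and $\lambda(p)^p\to1$. A group version yields the fewest neurons. If the sparsest network has $s$ parameters, an exponent $p=2^{-O(s)}$ suffices at fixed depth for integer data of polynomial bit length, and $p=2^{-\Omega(s)}$ can be necessary.

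## 1 Introduction

This paper is about the sparsest ReLU networks that fit a given data set, which are the target of pruning and compression methods [6]. The number of connections or neurons is discontinuous in the weights, so training replaces it by a continuous penalty. The replacement is called exact if every global minimizer of the penalized problem is a sparsest fitting network.

Under linear constraints, the $\ell^p$ quasi-norm is exact for all sufficiently small $p$ [5, 11]. Penalties that are constant away from the origin, such as SCAD, are exact on any compact feasible set when they are steep enough [8]. Neither result covers deep networks. Their feasible set is unbounded and not polyhedral, and it has no fixed dimension when the widths are free.

Nakhleh and Nowak [9] proved exactness of the $\ell^p$ path quasi-norm for one hidden layer and a scalar output. For multivariate inputs they impose a bound on the path weights, and their threshold for $p$ comes from a polytope built from all activation patterns. The recent work [14] pursues methods for computing provably sparsest networks. To our knowledge, exactness for deeper networks has remained open, as has the size of the threshold.

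We answer both questions. Let $L$ be the depth and $s$ the optimal sparsity. Exactness holds for arbitrary real data, and the explicit bounds below are for integer data of size at most $H$.

* **Paths.** The $\ell^p$ path quasi-norm yields the fewest paths at every depth as soon as $1/p\ge 96s^2\ln((s+1)H)$ (Theorem 3.1).
* **Parameters and neurons.** The penalty $\|\theta\|_p^p+\lambda\|\theta\|_2^2$ yields the fewest parameters if $\lambda\le H^{-E}$ and $p\ln(1/\lambda)\le1/E$, where $E=L^{O(s)}$. A group version yields the fewest neurons (Theorem 4.1). For parameters, we determine exactly which schedules $\lambda(p)$ work on all data sets (Corollary 4.1).
* **Sharpness.** Already with one hidden layer and two outputs, there are data sets with $\ln H=O(s)$ on which exactness for parameters fails for every $p\ge2^{-s/40}$ and every $\lambda\ge0$ (Theorem 5.1).

The positive results also hold when the fitting constraint is moved into the objective. They therefore give continuous, unconstrained training objectives.

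The proofs prune a network to its $s$ largest components and then restore the fit by means of an error bound. Several ingredients come from earlier work. Liu, Bi and Pan [8, Theorems 3.1 and 3.2] use a lower bound on the $s$-th largest entry, and a comparison with a truncated point, to prove exact penalty results. We need versions of both without compactness. Unrolling a network into a tree appears in [10], and freezing activation patterns appears in [9, 12]. Our polynomial error bound is related to those in [1, 7]. We prove it because we need control of its constants. Section 5 adapts the device from [3] of inverting a variable with two ramps that share a breakpoint.

**Notations.** Let $\sigma(t)=\max(t,0)$ and $L\ge2$. A network $\theta=(W_\ell,b_\ell)_{\ell=1}^L$ computes $f_\theta:\mathbb R^d\to\mathbb R^m$ by
$$h_0=x,\qquad h_\ell=\sigma(W_\ell h_{\ell-1}+b_\ell)\quad(1\le \ell<L),\qquad f_\theta(x)=W_Lh_{L-1}+b_L .$$
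The parameters are the entries of all $W_\ell$ and $b_\ell$, and $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise, we minimize over networks of depth $L$ with arbitrary finite widths.

The data are pairs $(x^a,y^a)$, $1\le a\le N$, with distinct inputs. Let $H\ge3$ be an integer with $H\ge1+\|x^a\|$ and $H\ge\|y^a\|$ for all $a$. Put
$$\operatorname{err}(\theta)=\max_a\|f_\theta(x^a)-y^a\|_\infty .$$
An *interpolant* is a network with $\operatorname{err}(\theta)=0$. The *violation* of a system $g_1(z)\le0,\dots,g_M(z)\le0$ is $\psi(z)=\max(0,g_1(z),\dots,g_M(z))$.

## 2 Exactness of ℓᵖ objectives under an error bound

Suppose that each network has a finite list of *sizes* $q_1(\theta)\ge q_2(\theta)\ge\dots\ge0$, padded with zeros. The sizes will be the magnitudes of its paths, parameters or neurons. Let $s$ be the least number of nonzero sizes of an interpolant, and call an interpolant *sparsest* if it attains $s$. We assume $s\ge1$.

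For $0<p<1$, $\lambda\ge0$ and $\mu\in[1/p,+\infty]$, consider
$$F(\theta)=\sum_jq_j(\theta)^p+\lambda\|\theta\|^2+\mu\operatorname{err}(\theta)^p .\tag{1}$$
With the convention $\infty\cdot0=0$, the choice $\mu=+\infty$ restricts the minimization to interpolants. All our results hold for every $\mu$ in the stated range.

**Definition 2.1.** The objective $F$ is *exact* if it attains its infimum and every global minimizer is a sparsest interpolant.

Write $t_k(\theta)=\operatorname{err}(\theta)+\sum_{j>k}q_j(\theta)$. The next result reduces exactness to a bound on the cost of repairing a pruned network.

**Proposition 2.1.** *Let $\Lambda\ge4s$ and $0<\gamma\le1$. Suppose that the following conditions hold.*

*(a) Some sparsest interpolant $\theta^\circ$ satisfies $q_1(\theta^\circ)\le\Lambda$ and $\lambda\|\theta^\circ\|^2\le1/4$.*

*(b) Whenever $F(\theta)\le s+1$, $k\in\{s-1,s\}$ and $\eta:=\Lambda t_k(\theta)^\gamma\le1$, there is an interpolant $\theta'$ with at most $k$ nonzero sizes such that*
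$$q_j(\theta')\le q_j(\theta)+\eta\quad(j\le k),\qquad\lambda\|\theta'\|^2\le\lambda\|\theta\|^2+\eta .$$

*If $p\le\gamma^2/(24s\ln\Lambda)$, then for every $\theta$ that is not a sparsest interpolant there is a sparsest interpolant $\theta'$ with $F(\theta')<F(\theta)$.*

**Proof:** The bound on $p$ gives
$$p\le\frac{\gamma}{24s},\qquad\Lambda^p\le1+\frac1{12s},\qquad2^{-1/p}\le\Lambda^{-16/\gamma^2}.\tag{2}$$
Hence $F(\theta^\circ)\le s+1/3$, and we may assume that $F(\theta)\le s+1/3$. Write $q_j=q_j(\theta)$.

We first bound $q_s$ from below. Since $\mu\ge1/p$, we have $\operatorname{err}(\theta)^p\le1/2$. By (2), $\operatorname{err}(\theta)\le\frac12\Lambda^{-1/\gamma}$. No interpolant has fewer than $s$ nonzero sizes, so (b) forces $t_{s-1}(\theta)>\Lambda^{-1/\gamma}$. Therefore
$$\tfrac12\Lambda^{-1/\gamma}\le\sum_{j\ge s}q_j\le q_s^{1-p}\sum_{j\ge s}q_j^p\le2s\,q_s^{1-p}.$$
Using $\Lambda\ge4s$ and $p\le1/2$, we obtain
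$$q_s^{1-p}\ge\Lambda^{-2/\gamma},\qquad q_s^p\ge\Lambda^{-4p/\gamma}\ge1-\frac1{6s}.\tag{3}$$

Next let $t=t_s(\theta)$. It is positive because $\theta$ is not a sparsest interpolant. Subadditivity of $u\mapsto u^p$ and (3) give
$$t^p\le\mu\operatorname{err}(\theta)^p+\sum_{j>s}q_j^p\le F(\theta)-sq_s^p\le\frac12 .\tag{4}$$
Thus $t\le\Lambda^{-16/\gamma^2}$, and (b) with $k=s$ yields a sparsest interpolant $\theta'$.

By concavity and (3), $(q_j+\eta)^p-q_j^p\le p\Lambda^{2/\gamma}\eta$ for $j\le s$. Together with the first inequality in (4), this gives
$$F(\theta')-F(\theta)\le\big(sp\Lambda^{2/\gamma}+1\big)\Lambda t^\gamma-t^p\le t^p\big(\Lambda^{4/\gamma}t^{\gamma-p}-1\big).$$
The right side is negative, since $t^{\gamma-p}\le t^{\gamma/2}\le\Lambda^{-8/\gamma}$. $\square$

To verify (b), we freeze the activation pattern. Fix a network $\hat\theta$ and regard some of its parameters as unknowns $z$, with current value $\hat z$. At each data point, call a hidden neuron *active* if its pre-activation under $\hat\theta$ is nonnegative. Replace $\sigma$ by the identity at active neurons and by zero at the others. Every pre-activation and output then becomes a polynomial in $z$.

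The *frozen system* requires these polynomials to be nonnegative at active neurons, nonpositive at the other hidden neurons, and equal to the labels at the outputs. Each equality is written as two inequalities.

**Lemma 2.1.** *Every solution of the frozen system is an interpolant. The violation at $\hat z$ equals $\operatorname{err}(\hat\theta)$.*

**Proof:** By induction on the layers, the polynomials equal the true pre-activations and outputs whenever the sign conditions hold. Those conditions hold at $\hat z$. $\square$

## 3 Exact surrogates for the number of paths

A *path* starts with an entry of $W_1$ or with a bias, and follows consecutive weights to an output. Its *value* is the product of its parameters. In this section, the sizes are the absolute values of the paths and $\lambda=0$. The first term of (1) is then the $p$-th power of the $\ell^p$ path quasi-norm.

A *tree network* is one in which every hidden neuron has exactly one nonzero outgoing weight, equal to $\pm1$. Its *leaves* are its nonzero biases and the nonzero entries of $W_1$. Up to sign, these are its nonzero path values.

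**Lemma 3.1.** *Every network has the same function and the same nonzero sizes as some tree network of the same depth. Changing the leaves of a tree network by a vector $u$ changes each output at each data point by at most $H\|u\|_1$.*

**Proof:** For each hidden neuron $v$ and each route $\rho$ from $v$ to an output along nonzero weights, make a copy $v_\rho$. Let $w_\rho$ be the product of the weights on $\rho$. Multiply the bias of $v_\rho$ by $|w_\rho|$. If $v$ is in the first layer, do the same to its input weights. Join $v_\rho$ to the next copy on the route, or to the output, with the sign of the original weight.

By positive homogeneity and induction, the pre-activation of $v_\rho$ is $|w_\rho|$ times that of $v$. So the outputs are unchanged, and the leaves are the original nonzero path values up to sign.

The second statement holds because $\sigma$ is 1-Lipschitz and each leaf has a single route to an output. $\square$

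**Theorem 3.1.** *For every data set and every depth, there is $p^*>0$ such that the path objective is exact for all $0<p\le p^*$. For integer data, one may take*
$$p^*=\frac1{96\,s^2\ln((s+1)H)} .$$

**Proof:** Call a tree network *small* if it has at most $s$ leaves and every hidden neuron lies on the path of some leaf. Up to relabeling, small tree networks have finitely many shapes.

Take the leaves of such a network as unknowns, adding dummy unknowns to reach $s$. Its frozen system is linear. The coefficients are, up to sign, $0$, $1$ or entries of the data. Only finitely many systems arise, so Lemma A.1 in Appendix A applies to all of them with one constant $\Delta$. For integer data, $\Delta=((s+1)H)^{s+1}$.

We apply Proposition 2.1 with $\gamma=1$ and $\Lambda=4s\Delta H$. By Lemma 3.1, some sparsest interpolant is a small tree network. Its frozen system has a solution with entries bounded by $\Delta$. This gives (a).

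For (b), let $t=t_k(\theta)\le1/\Lambda$. Unroll $\theta$ into a tree network and keep only its $k$ largest leaves. Delete the neurons that lie on no remaining path, since they output zero. By Lemma 3.1, the resulting small tree network has error at most $Ht<1/\Delta$. By Lemmas 2.1 and A.1, it becomes an interpolant after each leaf is moved by at most $s\Delta Ht\le\Lambda t$. This gives (b).

Consequently, for $p\le1/(24s\ln\Lambda)$, only sparsest interpolants can be minimizers, and the infimum may be taken over small interpolating tree networks. For each shape, the interpolating leaf vectors form a closed set on which $F$ is continuous and coercive. So the infimum is attained.

For integer data, $\ln\Lambda\le(s+3)\ln((s+1)H)\le4s\ln((s+1)H)$. This gives the stated $p^*$. $\square$

**Remark 3.1.** For a given $s$, the explicit threshold does not depend on the depth or the number of samples. The proof also works when all widths are fixed and at least $s$, or when some layers have no biases. For $L=2$ and $m=1$, it therefore removes the weight bound from the multivariate exactness result of [9].

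The factor $\ln H$ is needed, by Example 1 in Appendix B. Example 2 shows that the path objective need not minimize the number of parameters. We turn to that problem next.

## 4 Exact surrogates for the numbers of parameters and neurons

We treat two choices of sizes together. In each case, $n$ bounds the number of parameters that remain after pruning.

* **Parameter count.** The sizes are the absolute values of the parameters, and $n=s$.
* **Neuron count.** The sizes are the Euclidean norms of the outgoing weight vectors of the hidden neurons, and $n=(s+m)(s+d+1)$.

Unrolling changes both counts, so we must now work with polynomial frozen systems.

### 4.1 Exactness with weight decay

**Lemma 4.1.** *Let $\theta$ and $\hat\theta$ have the same widths and norms at most $R$, where $R\ge\max(L,H)$. Then $\|f_\theta(x^a)-f_{\hat\theta}(x^a)\|\le R^{2L}\|\theta-\hat\theta\|$ for all $a$.*

**Proof:** By induction, $\|(h_\ell,1)\|\le(2R)^\ell H$ in both networks. Let $\delta_\ell$ be the distance between their $\ell$-th layers. Then
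$$\delta_\ell\le R\delta_{\ell-1}+(2R)^{\ell-1}H\|\theta-\hat\theta\|,\qquad\delta_0=0.$$
Hence $\delta_L\le LH(2R)^{L-1}\|\theta-\hat\theta\|\le R^{2L}\|\theta-\hat\theta\|$. $\square$

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Fix a data set, a depth $L$ and one of the two counts, and put $E=L^{Cn}$. Then there is $K\ge H$ such that $F$ is exact whenever*
$$0<\lambda\le K^{-E}\qquad\text{and}\qquad p\ln(1/\lambda)\le1/E.\tag{5}$$
*For integer data, one may take $K=H$.*

**Proof:** For the parameter count, a *support* is a set of at most $s$ parameter positions. For the neuron count, it is the set of all positions in a subnetwork with at most $s$ hidden neurons. A support has at most $n$ positions, and there are finitely many supports up to relabeling of hidden neurons.

Consider a network that vanishes outside a support. Take the positions of the support as unknowns, adding dummy unknowns to reach $n$. The frozen system has degree at most $L$. Distinct paths into a neuron give distinct monomials, so its coefficients are, up to sign, $0$, $1$ or entries of the data.

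Only finitely many systems arise. Lemma A.2 therefore applies to all of them with $D=L^{cn}$ and one constant $K\ge H$, where $K=H$ for integer data. Choose $C$ so that
$$E\ge48s(2L+1)D^2 .$$
Assume (5), and set
$$R=\lceil1/\lambda\rceil,\qquad\gamma=1/D,\qquad\Lambda=R^{2L+1}.$$
Then $R\ge1/\lambda\ge4K^{2D}\ge\max(4s,L,K)$. Since $\ln R\le2\ln(1/\lambda)$, condition (5) gives $p\le\gamma^2/(24s\ln\Lambda)$. It remains to check the two conditions of Proposition 2.1.

Some sparsest interpolant vanishes outside a support. By Lemma A.2(ii), its frozen system has a solution of norm at most $K^D$. This solution satisfies (a).

For (b), suppose that $F(\theta)\le s+1$ and that $t=t_k(\theta)$ satisfies $\Lambda t^\gamma\le1$. Then $\|\theta\|^2\le(s+1)/\lambda\le R^2$. Set to zero all but the $k$ largest parameters or outgoing weight vectors. By Lemma 4.1, the error is now at most $R^{2L}t$.

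For the neuron count, also set to zero the incoming weights and biases of the discarded neurons. This preserves the function and increases neither the norm nor any size. In both cases, we obtain a network $\hat\theta$ that vanishes outside a support with at most $k$ parameters or hidden neurons, and
$$\operatorname{err}(\hat\theta)^{1/D}\le\zeta:=R^{2L}t^\gamma\le1/R .$$

Lemmas 2.1 and A.2(i) give an interpolant $\theta'$ on the same support with $\|\theta'-\hat\theta\|\le\zeta$. Each size grows by at most $\zeta$. Moreover,
$$\lambda\|\theta'\|^2-\lambda\|\theta\|^2\le\lambda(2R+1)\zeta\le3\zeta\le\Lambda t^\gamma .$$
This proves (b).

Thus only sparsest interpolants can be minimizers, and the infimum may be taken over interpolants that vanish outside a support. For each support, these form a closed set on which $F$ is continuous and coercive. So the infimum is attained. $\square$

**Remark 4.1.** The proof only passes to subnetworks of the given architecture. It therefore applies to any prescribed widths or connection mask that admits an interpolant, with $s$ defined within that architecture.

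### 4.2 Admissible weight decay schedules

The constants in (5) depend on the data. We now ask which choices of $\lambda$, as a function of $p$ alone, succeed on every data set.

**Corollary 4.1.** *Fix $L\ge2$ and a function $\lambda:(0,1)\to[0,\infty)$. For the parameter count, the following statements are equivalent.*

*(a) For every data set, in any input and output dimensions, $F$ with $\lambda=\lambda(p)$ is exact for all sufficiently small $p$.*

*(b) As $p\downarrow0$, $\lambda(p)\to0$ and $\lambda(p)^p\to1$.*

**Proof:** Under (b), $\lambda(p)$ is eventually positive and $p\ln(1/\lambda(p))\to0$. So (5) holds for small $p$. The excluded case $s=0$ is trivial, since only zero networks are then minimizers.

Conversely, Example 3 in Appendix B shows that (a) forces $\lambda(p)\to0$. Example 4 then shows that it forces $\lambda(p)^p\to1$. $\square$

**Remark 4.2.** The penalty $\|\theta\|_p^p+p\|\theta\|^2$ is therefore exact on every data set for small $p$, whereas $\|\theta\|_p^p$ is not. With $\lambda(p)=\exp(-p^{-1/2})$ and integer data, condition (5) holds for all $p\le(E\ln H)^{-2}$.

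## 5 Sharpness of the exponential threshold

For fixed $L$ and $\ln H$ polynomial in $s$, Remark 4.2 gives exactness at $p=2^{-O(s)}$. This section shows that the exponential dependence cannot be removed. We use the parameter count with $L=2$ and $m=2$.

Let $\operatorname{clip}(v)=\min(5,\max(0,v))$. For $\xi>0$, define $G_\xi:\mathbb R\to\mathbb R^2$ by
$$G_\xi(15+u)=\Big(\operatorname{clip}\big(1+(1+\xi^{-1})(u+2)\big),\ \operatorname{clip}\big(1+(1+\xi)(2-u)\big)-5\Big).$$
Each component has two breakpoints, and the two components share the one at $u=2(\xi-1)/(\xi+1)$. All breakpoints have $|u|<3$, and $G_\xi$ vanishes on $(-\infty,12]$. Hence $G_\xi$ is computed by three neurons with ten nonzero parameters: three input weights, three biases and four output weights.

On $U=\{\pm2,\pm3,\pm4,\pm5\}$, its values do not depend on $\xi$:
$$\begin{array}{c|cccc}u&-5,-4,-3&-2&2&3,4,5\\\hline G_\xi(15+u)&(0,0)&(1,0)&(5,-4)&(5,-5)\end{array}\tag{6}$$

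**Lemma 5.1.** *Let $g(t)$ be an affine function plus $\sum_{j=1}^Jv_j\sigma(w_jt+b_j)$, where $v_j\in\mathbb R^2$. If $g$ takes the values (6), then*
$$2J+\sum_j\|v_j\|_0\ge10,$$
*where $\|\cdot\|_0$ counts nonzero entries. In the case of equality, $J=3$ and $g=G_\xi$ for some $\xi>0$.*

**Proof:** Work in the coordinate $u=t-15$. By (6), the first component has a breakpoint in each of $(-4,-2)$ and $(-2,3)$. The second has one in each of $(-3,2)$ and $(2,4)$. Thus $\sum_j\|v_j\|_0\ge4$.

Suppose that each component has exactly two breakpoints. The first component is then $0$ to the left of its breakpoints and $5$ to their right, and it passes through $(-2,1)$. So it equals $\operatorname{clip}(1+\alpha(u+2))$ for some $\alpha>0$. Its value at $u=-3$ gives $\alpha\ge1$. Likewise, the second component is $\operatorname{clip}(1+\beta(2-u))-5$ with $\beta\ge1$. The four breakpoints satisfy
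$$-2-\frac1\alpha<-2,\qquad-2+\frac4\alpha\in(-2,2],\qquad2-\frac4\beta\in[-2,2),\qquad2+\frac1\beta>2 .$$
At least three of them are distinct. Exactly three are distinct if and only if $1/\alpha+1/\beta=1$, and then $g=G_{\beta-1}$.

If $J\le2$, each component has exactly two breakpoints, which contradicts the previous paragraph. Hence $J\ge3$ and the inequality follows. Equality forces $J=3$ and two breakpoints per component, so $g=G_{\beta-1}$. $\square$

Fix $k\ge1$ and $d=2k+2$. Index the input coordinates by $0,\dots,2k+1$, and let $\mathbf e_i$ be the unit vectors. Put
$$M=10d+1,\qquad B=\{-10\cdot3^j:1\le j\le M\}.$$
An *$i$-segment* is a set on which $x_i$ ranges over $[10,20]$ and every other coordinate has a fixed value in $B$. The *grid data* consist of the points with $x_i\in15+U$ on all $i$-segments, for all $i$, labeled according to (6).

**Lemma 5.2.** *Every interpolant of the grid data has at least $10d$ nonzero parameters. Those with exactly $10d$ use three neurons for each coordinate and compute precisely the functions*
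$$f(x)=\sum_iG_{\xi_i}(x_i),\qquad\xi_i>0.\tag{7}$$

**Proof:** Every function (7) fits the grid data with $10d$ parameters. Conversely, take an interpolant with at most $10d$ nonzero parameters.

Say that a neuron $\sigma(\langle w,x\rangle+b)$ *cuts* an $i$-segment if $w_i\ne0$ and its pre-activation vanishes at an interior point of the segment. Say that it has *type $i$* if it cuts more than a fraction $1/M$ of the $i$-segments.

Let a neuron have type $i$, and let $j\ne i$. By the pigeonhole principle, it cuts two $i$-segments that differ only in coordinate $j$. Let $z,z'\in B$ be the two values of that coordinate, and let $t,t'\in(10,20)$ be the values of $x_i$ at the cuts. Then
$$60|w_j|\le|w_j||z-z'|=|w_i||t-t'|<10|w_i|.$$
So $|w_j|<|w_i|$, and a neuron has at most one type.

A neuron of type $i$ has at least two nonzero incoming parameters, since $t\ne0$. If it has exactly two, they are $w_i$ and $b$. Indeed, if they were $w_i$ and $w_j$, then $t/t'=z/z'$ would be a nontrivial power of $3$. This is impossible because $1/2<t/t'<2$.

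At most $10d<M$ neurons have $w\ne0$. So, for each $i$, some $i$-segment is cut only by neurons of type $i$. The neurons that do not cut this segment are affine on it. By Lemma 5.1, those that cut it carry at least ten nonzero parameters. Summing over $i$ proves the lower bound.

In the case of equality, each chosen segment is cut by exactly three neurons. Their only nonzero incoming parameters are $w_i$ and $b$, and all parameters outside these $3d$ neurons vanish. Thus $f(x)=\sum_ig_i(x_i)$, and Lemma 5.1 shows that each $g_i$ equals some $G_{\xi_i}$ up to a constant. Evaluating at any grid point shows that the constants sum to zero. $\square$

A few more data points now force the numbers $\xi_i$ to carry out repeated squaring.

**Theorem 5.1.** *For all large $k$, there is an integer data set with two outputs for which, at depth $L=2$, one has $s=20k+20$ and $\ln H=O(s)$, and the following holds. For every $p\in[2^{-s/40},1)$ and every $\lambda\ge0$, no sparsest interpolant minimizes $F$.*

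**Proof:** Add to the grid data the following points, where $0\le j<k$:
$$\begin{aligned}16\mathbf e_0&\mapsto(5,-17/8),&14(\mathbf e_{2j}+\mathbf e_{2j+1})&\mapsto(6,0),\\16(\mathbf e_{2j}+\mathbf e_{2j+1}+\mathbf e_{2j+2})&\mapsto(15,-6),&\qquad16(\mathbf e_{2k}+\mathbf e_{2k+1})&\mapsto(10,-5).\end{aligned}\tag{8}$$
We have $G_\xi(0)=0$ and
$$G_\xi(16)=\big(\min(5,4+3/\xi),\ \min(\xi,3)-3\big),\qquad G_\xi(14)=\big(2+\min(1/\xi,3),\ \min(0,3\xi-1)\big).$$

Consider the equations
$$\xi_0=\frac78,\qquad\frac1{\xi_{2j}}+\frac1{\xi_{2j+1}}=2,\qquad\xi_{2j}+\xi_{2j+1}+\xi_{2j+2}=3,\qquad\xi_{2k}+\xi_{2k+1}=1 .$$
With $\varepsilon_0=1/8$ and $\varepsilon_{j+1}=2\varepsilon_j^2/(1-2\varepsilon_j)$, their solution is
$$\xi_{2j}=1-\varepsilon_j\ \ (j\le k),\qquad\xi_{2j+1}=\frac{1-\varepsilon_j}{1-2\varepsilon_j}\ \ (j<k),\qquad\xi_{2k+1}=\varepsilon_k.\tag{9}$$
By induction, $0<\varepsilon_j\le1/8$ and $4\varepsilon_{j+1}\le(4\varepsilon_j)^2$. Hence $\varepsilon_k\le2^{-2^k}$, and $\xi_i\in[7/8,7/6]$ for $i\le2k$.

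The function (7) with the values (9) fits (8), and no other function of the form (7) does. Indeed, the points (8) determine $\min(\xi_i,3)$ or $\min(1/\xi_i,3)$ for $i=0,1,\dots,2k+1$ in turn, and each value so determined is below $3$.

Lemma 5.2 now shows that $s=10d=20k+20$ and that every sparsest interpolant computes this function. At the first breakpoint of $G_{\varepsilon_k}$, a single neuron changes the slope by $1+1/\varepsilon_k\ge2^{2^k}$. So every sparsest interpolant has a parameter of magnitude at least $2^{2^{k-1}}$.

For comparison, keep (9) for $i\le2k$ but take $\xi_{2k+1}=1$. Only the last point of (8) is then missed. Correct it by adding
$$(\varepsilon_k-1)\big[\sigma(x_{2k+1}-15)-2\sigma(x_{2k+1}-16)+\sigma(x_{2k+1}-17)\big]$$
to the second output. This term vanishes at all other data points. We obtain an interpolant $\tilde\theta$ with $s+9$ nonzero parameters. Its nonzero input weights equal $1$, its biases have magnitude below $18$, and its output weights have magnitude at most $13/6$.

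Finally, multiply all labels and all output layers by $8$. The data become integers with $\ln H=O(s)$, and all parameters of $\tilde\theta$ have magnitude at most $20$. For every sparsest interpolant $\theta$,
$$F(\tilde\theta)\le20(s+9)+400(s+9)\lambda,\qquad F(\theta)\ge2^{p2^{k-1}}+2^{2^k}\lambda .$$
If $p\ge2^{-s/40}$, then $p2^{k-1}\ge2^{(k-3)/2}$. For large $k$, it follows that $F(\tilde\theta)<F(\theta)$ for all $\lambda\ge0$. $\square$

## 6 Conclusion

Continuous $\ell^p$ objectives recover the sparsest interpolating ReLU networks at every depth. For paths, no further regularization is needed and the threshold is inverse polynomial. For parameters, weight decay must tend to zero subexponentially in $1/p$, and the threshold can be exponentially small.

The exponential lower bound is proved only for $L=2$. We have not determined the optimal threshold for each fixed $L\ge3$, or for the neuron count. All results concern global minimizers and do not assert that gradient methods find them.

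## Appendix A

This appendix contains the two error bounds. Their explicit constants do not depend on the number of inequalities.

**Lemma A.1.** *Let $\psi$ be the violation of a system $Az\le b$ in $n\ge1$ unknowns. There is $\Delta\ge1$ with the following properties.*

*(i) If $\psi(z)<1/\Delta$, then some solution $z'$ satisfies $\|z'-z\|_\infty\le n\Delta\psi(z)$.*

*(ii) If the system is feasible, it has a solution with entries bounded by $\Delta$ in magnitude.*

*For integer coefficients bounded by $H$, one may take $\Delta=((n+1)H)^{n+1}$.*

**Proof:** We use Hoffman's bound in the form given by [13, Theorem 10.5]. If the system is feasible and $\beta$ bounds the entries of the inverses of all nonsingular submatrices of $A$, then every $z$ is within $\ell^\infty$ distance $n\beta\psi(z)$ of a solution.

The linear program $\min\{t:Az-t\mathbf 1\le b,\ t\ge0\}$ attains its value, which is positive when the system is infeasible. So (i) and (ii) hold for large $\Delta$.

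In the integer case, the stated $\Delta$ bounds every determinant of order at most $n+1$ with entries bounded by $H$. Cramer's rule then gives $\beta\le\Delta$. Applied to minimal faces, it also gives (ii) and shows that the value of the linear program is $0$ or at least $1/\Delta$. $\square$

For polynomial systems, we use the following case of effective quantifier elimination [2, Theorem 14.16].

**(QE)** Let a subset of $\mathbb R^\ell$, with $\ell\le3$, be defined by one block of $k$ existential quantifiers and polynomials of degree at most $\delta\ge2$. Then it has a quantifier-free description by polynomials of degree $\delta^{O(k)}$. If the original coefficients are integers bounded by $A\ge2$, the new ones are integers bounded by $A^{\delta^{O(k)}}$. Neither bound depends on the number of polynomials.

We also use semialgebraic choice, and the fact that a semialgebraic function of $t>0$ is $C^1$, monotone and given by a Puiseux series for small $t$ [2, 4].

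**Lemma A.2.** *There is an absolute integer $c\ge1$ with the following property. Let $\psi$ be the violation of a system $g_1\le0,\dots,g_M\le0$ in $n\ge1$ unknowns, of degree at most $L$, where $L\ge2$. Put $D=L^{cn}$. Then there is $K\ge2$ such that:*

*(i) If $R\ge K$ is an integer, $\|z\|\le R$ and $\psi(z)\le R^{-D}$, then some solution $z'$ satisfies $\|z'-z\|\le\psi(z)^{1/D}$.*

*(ii) If the system is feasible, it has a solution of norm at most $K^D$.*

*For integer coefficients bounded by $H$, one may take $K=H$.*

**Proof:** *Step 1: a gradient inequality.* Fix a nonempty set $I$ of at most $n+1$ indices. Let $S_I$ consist of the triples $(R,t,u)$ with $u\ge0$ for which there are $z\in\mathbb R^n$ and a probability vector $(\omega_i)_{i\in I}$ such that
$$\|z\|^2\le(R+1)^2,\qquad g_i(z)=t\ \ (i\in I),\qquad\Big\|\sum_{i\in I}\omega_i\nabla g_i(z)\Big\|^2\le u^2 .$$
By (QE), $S_I$ is described by polynomials of degree at most $D_0=L^{O(n)}$. In the integer case, their coefficients are bounded by $H^{D_0}$.

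Fix $R$. Let $u(t)$ be the least $u$ with $(R,t,u)\in S_I$, or $+\infty$ if there is none. Put $\nu=2D_0$. We claim that
$$u(t)>\nu t^{1-1/\nu}\quad\text{for all sufficiently small }t>0.\tag{10}$$

By semialgebraicity, we may assume that $u(t)$ is finite for all small $t>0$. Choose semialgebraic $z(t)$ and $\omega(t)$ attaining it. Differentiating $g_i(z(t))=t$ and averaging with the weights $\omega_i(t)$ gives
$$1\le u(t)\|\dot z(t)\|.$$
The coordinates of $z(t)$ are bounded and monotone near $0$. Hence $1/u$ is integrable there, and $u(t)\sim at^\beta$ with $a>0$ and $\beta<1$.

The graph of $u$ lies in the boundary of the slice of $S_I$ at $R$. So, for small $t$, it is contained in the zero set of a nonzero polynomial in $(t,u)$ of degree at most $D_0$. Two monomials of this polynomial must have the same order along the graph. Thus $\beta$ is rational with denominator at most $D_0$, and $\beta\le1-1/D_0$. This proves (10).

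*Step 2: the range of validity.* Let
$$T_I=\big\{(R,t):\ t>0,\ \exists u\ \ (R,t,u)\in S_I,\ u^\nu\le\nu^\nu t^{\nu-1}\big\}.$$
Apply (QE) to the single variable $u$, using the description of $S_I$ from Step 1. It describes $T_I$ by polynomials of degree at most $D_1=L^{O(n)}$, with coefficients bounded by $H^{D_1}$ in the integer case.

Suppose that the slice of $T_I$ at $R$ is nonempty. By (10), its infimum $t_0$ is positive. It is a root of one of these polynomials, say $\sum_ja_j(R)t^j$, which does not vanish identically in $t$. If $a_{j_0}(R)$ is the first nonzero coefficient, Cauchy's root bound gives
$$t_0\ge\frac{|a_{j_0}(R)|}{2\max_j|a_j(R)|}.$$
For large $R$, every nonzero polynomial $a_j$ is bounded away from zero and is $O(R^{D_1})$. Hence $t_0\ge R^{-4D_1}$ for all $I$ and all $R\ge K$, with a suitable $K$.

In the integer case, the numerator is at least $1$ for integer $R$. The denominator is at most $2(D_1+1)(HR)^{D_1}$, which is at most $R^{4D_1}$ for $R\ge H$. So $K=H$ suffices.

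*Step 3: proof of (i).* Choose $c$ so that $D>\max(\nu,4D_1)$. Let $z'$ minimize the continuous coercive function
$$x\mapsto\psi(x)^{1/\nu}+\|x-z\|.$$
Comparison with $x=z$ gives $t:=\psi(z')\le R^{-D}$ and
$$\|z'-z\|\le\psi(z)^{1/\nu}\le\psi(z)^{1/D}\le1.$$

Suppose that $t>0$. Let $v$ be the point of least norm in the convex hull of $\{\nabla g_i(z'):g_i(z')=t\}$. If $v\ne0$, the directional derivative of $\psi$ at $z'$ along $-v/\|v\|$ is at most $-\|v\|$. Minimality of $z'$ therefore gives $\|v\|\le\nu t^{1-1/\nu}$, and this also holds if $v=0$.

By Carathéodory's theorem, $(R,t)\in T_I$ for some $I$. This contradicts Step 2, since $t<R^{-4D_1}$. So $t=0$ and $z'$ is a solution.

*Step 4: proof of (ii).* For real coefficients, enlarge $K$. For integer coefficients, apply (QE) to the half-line
$$\{\rho:\ \text{some solution }z\text{ has }\|z\|^2\le\rho\}.$$
Its endpoint is a root of a nonzero integer polynomial with coefficients bounded by $H^{L^{O(n)}}$. Cauchy's bound gives (ii) when $c$ is large enough. $\square$

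## Appendix B

The following examples apply at every depth $L\ge2$.

**Example 1.** Take the data $0\mapsto0$, $(1,A,0)\mapsto A$ and $(1,0,A)\mapsto A$, with $A>2$. One path suffices. It must start at the first input coordinate and have value at least $A$ in magnitude. The data are also fitted by two paths of value $1$, starting at the other two coordinates. So the path objective is not exact when $p>\ln2/\ln A$.

**Example 2.** Take the data $0\mapsto(0,0)$ and $1\mapsto(1,1)$. A chain of neurons that feeds both outputs fits them with $L+1$ parameters. For small $p$, Theorem 3.1 and Lemma 3.1 give an interpolating tree network that minimizes the path objective. Each output needs a path from the input, and in a tree network these two paths share no parameter. This minimizer has at least $2L>L+1$ parameters.

**Example 3.** Suppose that $\lambda(p)\ge\lambda_1>0$ along a sequence $p\downarrow0$. Take the single data point $0\mapsto Y$, with $Y>2+2/\lambda_1$. The sparsest interpolant consists of the output bias $Y$ and has $F\ge\lambda Y^2$. One neuron in the last hidden layer, with bias and outgoing weight $\sqrt Y$, also interpolates. Along the sequence, it has $F\le2Y+2\lambda Y<\lambda Y^2$. So $F$ is not exact.

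**Example 4.** Suppose that $\lambda(p)\to0$ but $\lambda(p)^p\not\to1$. Then there is $a>1$ such that $\lambda(p)\le a^{-4/p}$ along a sequence $p\downarrow0$. This includes the case $\lambda\equiv0$.

Choose $m$ with $a+m/a<m$, and take the single data point $0\mapsto(1,\dots,1)\in\mathbb R^m$. Each output needs a nonzero incoming parameter. If there are only $m$ nonzero parameters, all hidden activations vanish. So the sparsest interpolant consists of the $m$ output biases and has $F\ge m$.

One neuron in the last hidden layer, with bias $a^{1/p}$ and $m$ outgoing weights $a^{-1/p}$, also interpolates. Along the sequence, it has
$$F\le a+\frac ma+a^{-2/p}+ma^{-6/p}\longrightarrow a+\frac ma<m .$$
So $F$ fails to be exact for arbitrarily small $p$.
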